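# The Exact Worst-Case Error of Linear Momentum Methods for Non-smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bound of Yang, Lin and Li (2016) for stochastic unified momentum on Lipschitz convex functions contains a factor $1+2s\beta$, which they attribute to their analysis. We ask what the true factor is, and more generally which ways of weighting past subgradients cost nothing in the worst case. For every time-invariant linear momentum method, we determine the exact noise-free error floor and the exact constant in the $1/\sqrt t$ rate. Both are governed by one number $\kappa\ge1$. We prove that $\kappa=1$ if and only if the method is a multi-step heavy-ball method with nonnegative momentum constants. For unified momentum, $\kappa=\max\{1,(1-\beta)(1+2s\beta)/(1+\beta)\}$. Thus the factor is absent along the whole path from the heavy-ball method to the gradient method, and it is real beyond that path. We also obtain closed forms for sliding windows and for delayed subgradients.

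## 1 Introduction

The heavy-ball method of Polyak (1964) and the accelerated method of Nesterov (1983) were designed for smooth objectives, but both are routinely run with noisy subgradients. Yang, Lin and Li (2016) placed them in one family, stochastic unified momentum (SUM), with step size $\alpha$, momentum constant $\beta$ and a free parameter $s\ge0$. The values $s=0$, $1$ and $1/(1-\beta)$ give the heavy-ball, Nesterov and gradient methods.

Let $f$ be convex and $G$-Lipschitz, let the noise have variance at most $\delta^2$, and put $\eta=\alpha/(1-\beta)$. Their Theorem 1 bounds the error of the average $\hat x_t$ of $t$ iterates by

$$
\frac{\beta\,(f(x_0)-f_*)}{(1-\beta)t}+\frac{\|x_0-x_*\|^2}{2\eta t}+(1+2s\beta)\,\frac{\eta(G^2+\delta^2)}{2}.\tag{1}
$$

They regard $1+2s\beta$ as a by-product of the proof, and suggest that methods with $s\beta\ge1/2$ might even converge faster.

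Behind this factor lies a more general question. A momentum method replaces the current subgradient by a weighted sum of past ones. What does a given choice of weights cost, and which choices are free? We compute the cost $\kappa$ for arbitrary weights, of either sign, by a convex program. We then show that $\kappa\ge1$ and identify every case of equality. The shape of the weights is decisive. Exponential weights are free however long their memory is, whereas a uniform window of length $W$ costs a factor asymptotic to $4W/\pi^2$.

Several lines of work are close to ours. Upper bounds with factor one are known for the heavy-ball method, by (1), and for primal-averaging forms of momentum closely related to SUM (Defazio et al., 2024, 2025). We claim no novelty for that kind of bound. The exact minimax error at a fixed horizon is due to Drori and Teboulle (2016). Methods attaining it are constructed or characterized by Drori and Taylor (2020), Zamani and Glineur (2023), and Zoll and Grimmer (2026). Li, Liu and Orabona (2022) prove a logarithmic loss for the last iterate of momentum methods. Our results instead give the exact asymptotic error of every time-invariant method, optimal or not, including the error that persists forever on one fixed function.

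Our certificates are the multipliers of Zames and Falb (1968), which Lessard, Recht and Packard (2016) applied to optimization. The idea that, in unrestricted dimension, the absence of a multiplier produces a bad trajectory appears in Kharitenko and Scherer (2024) for a stability problem. Cycles also underlie the analysis of momentum on smooth strongly convex functions (Goujaud, Taylor and Dieuleveut, 2023; Pasechnyuk-Vilensky and Takáč, 2026). We add three ingredients: a quantitative duality for function values, a conservation law in the spirit of Bode's integral, and a construction that steers a method from zero momentum onto a prescribed cycle.

Section 2 sets up the methods. Section 3 states and proves the theorems, with the lemmas proved in the appendix. Section 4 compares the constants, and Section 5 concludes.

## 2 Linear Momentum Methods and their Worst-Case Errors

Fix $G>0$ and $\delta\ge0$. An *instance* consists of a convex $G$-Lipschitz function $f$ on some $\mathbb R^d$ with a minimizer $x_*$, a starting point $x_0$, and an oracle $\mathcal G(x;\xi)$. The oracle has mean in $\partial f(x)$ and variance at most $\delta^2$. We write $f_*=f(x_*)$ and $\mathcal G_k=\mathcal G(x_k;\xi_k)$, where the $\xi_k$ are i.i.d.

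A *kernel* is a real power series $H(w)=\sum_{j\ge0}h_jw^j$ with $H(1)=1$ and $B:=\sum_jj|h_j|<\infty$. It defines the linear momentum method

$$
\text{LM:}\qquad x_{k+1}=x_k-\eta\sum_{j=0}^kh_j\,\mathcal G_{k-j}.\tag{2}
$$

The normalization $H(1)=1$ makes $\eta>0$ the effective step size. The subgradient method is $H=1$.

After its auxiliary sequences are eliminated, SUM reads

$$
x_{k+1}=x_k+\beta(x_k-x_{k-1})-\alpha\mathcal G_k-\alpha s\beta(\mathcal G_k-\mathcal G_{k-1}),
$$

with $0\le\beta<1$, $x_{-1}=x_0$ and $\mathcal G_{-1}=0$. This is (2) with

$$
\eta=\frac{\alpha}{1-\beta},\qquad H(w)=\frac{1+\gamma(1-w)}{1+\omega(1-w)},\qquad \gamma=s\beta,\quad\omega=\frac{\beta}{1-\beta}.\tag{3}
$$

Let $\hat x_t=\frac1t\sum_{k<t}x_k$. We study two quantities.

- The *error floor* $\Phi$ is the supremum over instances of $\limsup_{t\to\infty}\mathrm E[f(\hat x_t)-f_*]$, with $\eta$ fixed.
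- The *horizon error* $\mathcal E_t$ is the supremum of $\mathrm E[f(\hat x_t)-f_*]$ over instances with $\|x_0-x_*\|\le R$, with $\eta=C/\sqrt t$. Here $R,C>0$ are fixed.

### 2.1 A Frequency-Domain View of Linear Momentum Methods

As in Ghadimi, Feyzmahdavian and Johansson (2015) and Yang, Lin and Li (2016), we use the sequence $z_{k+1}=z_k-\eta\mathcal G_k$. With $z_k=x_k=x_0$ for $k\le0$, we have

$$
x_k=\sum_jh_jz_{k-j},\qquad \|x_k-z_k\|\le\eta B\max_{i<k}\|\mathcal G_i\|.\tag{4}
$$

Let $w=e^{\mathrm i\theta}$ with $0<\theta\le\pi$. For $Q(w)=\sum_{j\in\mathbb Z}q_jw^j$ with real, absolutely summable coefficients, define

$$
\mathcal D[Q](\theta)=-2\,\mathrm{Re}\,\frac{wQ(w)}{1-w}=\sum_jq_jD_j(\theta),\qquad D_j(\theta)=\frac{\sin((j+\frac12)\theta)}{\sin(\theta/2)}.
$$

Here $D_j=1+2\sum_{i=1}^j\cos i\theta$ and $D_{-j-1}=-D_j$ for $j\ge0$. Write $\mathrm{av}(u)=\lim_{\epsilon\downarrow0}\frac1\pi\int_\epsilon^\pi u\,d\theta$.

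The partial sums of $\sum_i\sin(i\theta)/i$ are uniformly bounded, so $\int_\epsilon^\pi D_j$ is bounded uniformly in $j$ and $\epsilon$. Also $2D_j\cos m\theta=D_{j+m}+D_{j-m}$. By dominated convergence, $\mathrm{av}(\mathcal D[Q]\,p)$ can therefore be computed term by term for every cosine polynomial $p$. In particular, if $Q$ is a power series, then

$$
\mathrm{av}(\mathcal D[Q]\cos m\theta)=\sum_{j\ge m}q_j\qquad(m\ge0).\tag{5}
$$

Now let $g_k$ be vectors vanishing outside $0\le k<t$. Let $z_{k+1}=z_k-g_k$ and $p(\theta)=\|\sum_kg_kw^k\|^2$, so that $\mathrm{av}(p)=\sum_k\|g_k\|^2$. Then

$$
\sum_k\Big\langle g_k,\sum_jq_jz_{k-j}\Big\rangle=\frac{Q(1)}2\big(\|z_0\|^2-\|z_t\|^2\big)+\frac12\,\mathrm{av}(\mathcal D[Q]\,p).\tag{6}
$$

For $Q=1$, this follows by expanding $\|z_{k+1}\|^2$. Passing from $Q=w^{j-1}$ to $Q=w^j$ adds $\sum_k\langle g_k,g_{k-j}\rangle=\mathrm{av}(p\cos j\theta)$ to both sides. Summing over $j$ gives the general case.

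A *multiplier* is a function

$$
M(w)=1+\sum_{j\in\mathbb Z\setminus\{0\}}\lambda_j(1-w^j),\qquad\lambda_j\ge0,\quad\sum_j\lambda_j<\infty.
$$

It is *causal* if $\lambda_j=0$ for $j<0$. The number $\lambda_j$ will weight the convexity inequality between $x_k$ and $x_{k-j}$. The *cost* of a kernel is

$$
\kappa(H)=\inf_M\ \sup_{0<\theta\le\pi}\ \mathcal D[MH](\theta).\tag{7}
$$

Taking $M=1$ shows that $\kappa(H)\le\sum_j(2j+1)|h_j|<\infty$.

## 3 Exact Convergence Analysis for Linear Momentum Methods

### 3.1 Main results

#### 3.1.1 General Kernels

**Theorem 1 (Exact error of LM).** *For every kernel, the infimum in (7) is attained. With $\kappa=\kappa(H)$,*

$$
\Phi\ge\frac{\eta(\kappa G^2+\delta^2)}2,\qquad\liminf_{t\to\infty}\sqrt t\,\mathcal E_t\ge\frac{R^2}{2C}+\frac{C(\kappa G^2+\delta^2)}2 .
$$

*If $\delta=0$, both are equalities and the limit exists.*

**Remark:** Without noise, the best choice of $C$ gives error $(1+o(1))\,GR\sqrt{\kappa/t}$. The hard functions for the floor are piecewise linear and do not depend on $t$. On them, every affine combination of the iterates suffers the same lower bound. The noise-free floor therefore cannot be lowered by returning the best iterate or another weighted average.

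**Theorem 2 (The free kernels).** *Every kernel has $\kappa(H)\ge1$, and hence $\Phi\ge\eta(G^2+\delta^2)/2$. For any $G>0$ and $\delta\ge0$, the following are equivalent.*

*(a) $\Phi=\eta(G^2+\delta^2)/2$.*

*(b) $\kappa(H)=1$.*

*(c) There are $\beta_1,\beta_2,\ldots\ge0$ with $\sum_j\beta_j<1$ such that $H(w)=(1-\sum_j\beta_j)/(1-\sum_j\beta_jw^j)$. That is, LM is the multi-step heavy-ball method*

$$
x_{k+1}=x_k-\eta\Big(1-\sum_j\beta_j\Big)\mathcal G_k+\sum_{j\ge1}\beta_j(x_{k+1-j}-x_{k-j}).
$$

*In this case, for every $t\ge1$,*

$$
\mathrm E[f(\hat x_t)-f_*]\le\frac{H'(1)\,(f(x_0)-f_*)}t+\frac{\|x_0-x_*\|^2}{2\eta t}+\frac{\eta(G^2+\delta^2)}2.\tag{8}
$$

**Remark:** Given Theorem 1, the inequality $\kappa\ge1$ could also be deduced from the minimax lower bound. The main point is the necessity of (c). It shows that any negative weight has a cost, and so does any polynomial kernel other than $H=1$.

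In the other direction, Kaluza (1928) proved that if $h_j>0$ and $h_j^2\le h_{j-1}h_{j+1}$, then all nonconstant coefficients of $1/H$ are nonpositive. Such kernels satisfy (c). Thus all finite positive mixtures of exponential averages are free, as are the weights $h_j\propto(j+1)^{-a}$ with $a>2$.

#### 3.1.2 Closed Forms

**Theorem 3 (Exact error of SUM).** *For $0\le\beta<1$ and $s\ge0$, the cost of SUM is*

$$
\kappa=\max\Big\{1,\ \frac{(1-\beta)(1+2s\beta)}{1+\beta}\Big\},
$$

*and for every $t\ge1$,*

$$
\mathrm E[f(\hat x_t)-f_*]\le\Big(\frac\beta{1-\beta}-s\beta\Big)_+\frac{f(x_0)-f_*}t+\frac{\|x_0-x_*\|^2}{2\eta t}+\kappa\,\frac{\eta(G^2+\delta^2)}2 .
$$

**Remark:** We have $\kappa=1$ exactly when $s\beta\le\beta/(1-\beta)$. In this range, Theorem 1 shows that the last two terms are sharp for all $G$ and $\delta$. The heavy-ball, Nesterov and gradient methods thus have the same floor and the same leading constant, and the condition $s\beta\ge1/2$ improves neither. Beyond this range, the noise-free floor is exactly $\alpha(1+2s\beta)G^2/(2(1+\beta))$.

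**Theorem 4 (Windows and delays).** *For integers $W\ge1$ and $\tau\ge0$,*

$$
\kappa\Big(\frac{1+w+\dots+w^{W-1}}W\Big)=\frac1W\cot^2\frac{\pi}{2W+2},\qquad\kappa(w^\tau)=\cot\frac{\pi}{4\tau+4}.
$$

**Remark:** The first kernel averages the last $W$ subgradients. The second gives the delayed method $x_{k+1}=x_k-\eta\mathcal G_{k-\tau}$, whose cost is asymptotic to $4(\tau+1)/\pi$. The usual distance-based argument corresponds to $M=1$ and gives $W$ and $2\tau+1$, respectively.

### 3.2 Analysis

#### 3.2.1 Proof of Theorem 1

We use five lemmas. Say that a multiplier $M$ *certifies* $\phi$ if $\mathcal D[MH]\le\phi$ on $(0,\pi]$. The first lemma is the conservation law.

**Lemma 1.** *Suppose that $M$ certifies $\phi$. Then $\phi\ge1$. If $\phi=1$, then $M$ is causal and $MH=1$. In all cases $|M|\le8\phi^3/|h_n|$ on the unit circle, where $h_n$ is the first nonzero coefficient of $H$.*

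**Lemma 2.** *Suppose that $M$ certifies $\phi$.*

*(a) If $M$ is causal and $\sum_jj\lambda_j<\infty$, then*

$$
\mathrm E[f(\hat x_t)-f_*]\le\Big(\sum_jj\lambda_j\Big)\frac{f(x_0)-f_*}t+\frac{\|x_0-x_*\|^2}{2\eta t}+\phi\,\frac{\eta(G^2+\delta^2)}2 .
$$

*(b) Let $M$ be arbitrary, $\delta=0$ and $\eta=G=1$. For each fixed $K$, uniformly over instances with $\|x_0-x_*\|\le K\sqrt t$,*

$$
f(\hat x_t)-f_*\le\frac{\|x_0-x_*\|^2}{2t}+\frac\phi2+o(1).
$$

A *cycle of value $c$* is a sequence of vectors $\bar z_k$ with some period $P$ and zero sum over a period, such that $\bar g_k=\bar z_k-\bar z_{k+1}$ and $\bar x_k=\sum_jh_j\bar z_{k-j}$ satisfy

$$
\|\bar g_k\|\le1,\qquad\langle\bar g_k,\bar x_k\rangle=c,\qquad\langle\bar g_i,\bar x_k\rangle<c\quad\text{for }i\not\equiv k\pmod P .
$$

**Lemma 3.** *Let $\phi>0$. If no multiplier certifies $\phi$, then there is a cycle of value $c>\phi/2$.*

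**Lemma 4.** *Suppose there is a cycle of value $c$, and let $0<\epsilon<c$ and $\eta=1$. Then there is a piecewise linear noise-free instance, with Lipschitz constant at most $\sqrt{1+4\epsilon^2}$, on which $f-f_*\ge c-\epsilon$ throughout the affine hull of the iterates.*

**Lemma 5.** *Let $0<\epsilon\le1$ and $\eta=1$. There is a one-dimensional $\epsilon$-Lipschitz instance with variance at most $\delta^2$ on which $\liminf_t\mathrm E[f(\hat x_t)-f_*]\ge\delta^2/2-K\epsilon$. The constant $K$ depends only on $H$ and $\delta$.*

We now prove the theorem. Replacing $f(x)$ by $\eta G^2f(x/(\eta G))$ turns a run with unit step size and unit Lipschitz constant into a run with parameters $\eta$ and $G$. Distances are multiplied by $\eta G$ and errors by $\eta G^2$. Lemma 2(b), with $\phi\downarrow\kappa$, therefore gives both upper bounds for $\delta=0$.

For the lower bounds, note that $\kappa\ge1$ by Lemma 1. Fix $0<\phi<\kappa$ and $0<G'<G$. Lemma 3 gives a cycle of value $c>\phi/2$. Rescale the instance of Lemma 4 with parameters $(\eta,G')$ and that of Lemma 5 with $(\eta,1)$, and add the two functions on separate coordinates. For small $\epsilon$, the sum has Lipschitz constant below $G$. LM acts separately on the two blocks, so the errors add. The lower limit of their sum is at least

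$$
\eta\big[G'^2(c-\epsilon)+\delta^2/2-K\epsilon\big].
$$

Letting $\epsilon\to0$, $G'\to G$ and $\phi\to\kappa$ proves the bound on $\Phi$.

For $\mathcal E_t$, add a third block $\sigma|u|$, started at $u_0=R'\in(0,R)$, with $\sigma=R'/(\eta(t+B))$. By (4) and induction, $u_k\ge R'-\eta\sigma(k+B)>0$ for $k<t$. This block contributes error at least $(1-o(1))R'^2/(2\eta t)$. Its slope is $O(t^{-1/2})$, and the other two blocks start within $O(\eta)=O(t^{-1/2})$ of their minimizers. The sum is therefore admissible for large $t$. Let $t\to\infty$, and then take the same limits together with $R'\to R$.

Finally, suppose that no multiplier certifies $\kappa$. Lemmas 3 and 4 then give $\Phi>\kappa\eta G^2/2$ for $\delta=0$, contradicting the upper bound. So the infimum is attained. ∎

#### 3.2.2 Proof of Theorem 2

Lemma 1 gives $\kappa\ge1$. The lower bound of Theorem 1 shows that (a) implies (b).

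Assume (b). The infimum in (7) is attained, so Lemma 1 shows that $1/H$ is a causal multiplier. This is statement (c), with $\beta_j=\lambda_j/(1+\sum_i\lambda_i)$.

Assume (c). Then $M=1/H$ is a causal multiplier and $\mathcal D[MH]=D_0=1$. By monotone convergence,

$$
\sum_jj\lambda_j=\lim_{r\uparrow1}\frac{M(r)-1}{1-r}=H'(1).
$$

Lemma 2(a) now gives (8), and (a) follows. ∎

#### 3.2.3 Proof of Theorem 3

We use the notation of (3). Note that

$$
H(-1)=\frac{1+2\gamma}{1+2\omega}=\frac{(1-\beta)(1+2s\beta)}{1+\beta}.
$$

If $\gamma\le\omega$, put $r=\gamma/(1+\gamma)$. Then

$$
\frac1{H(w)}=1+\frac{\omega-\gamma}{1+\gamma}\sum_{j\ge1}(1-r)r^{j-1}(1-w^j)
$$

is a causal multiplier. Theorem 2 applies, with $H'(1)=\omega-\gamma$.

If $\gamma>\omega$, put $\nu=(1-\beta)(\gamma-\omega)>0$, so that $H=1+\nu(1-w)/(1-\beta w)$. The map $w\mapsto w/(1-\beta w)$ sends the unit circle to the circle with diameter $[-\frac1{1+\beta},\frac1{1-\beta}]$. Hence

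$$
\mathcal D[H]=1-2\nu\,\mathrm{Re}\frac{w}{1-\beta w}\le1+\frac{2\nu}{1+\beta}=H(-1).
$$

Thus $M=1$ certifies $H(-1)$, and Lemma 2(a) gives the error bound. Conversely, every multiplier satisfies $\mathcal D[MH](\pi)=M(-1)H(-1)\ge H(-1)$. ∎

#### 3.2.4 Proof of Theorem 4

We need one trigonometric inequality.

**Lemma 6.** *For an integer $n\ge2$, put $\varphi_0=\pi/(2n)$, $\Lambda=1/(n\sin^2\varphi_0)$ and*

$$
\psi(\varphi)=\cot\varphi\,\sin n\varphi-\Lambda\cos n\varphi .
$$

*Then $\Lambda\ge1$, and $|\psi|\le\cot\varphi_0$ on $(0,\pi/2]$.*

Take $n=W+1$ for the window and $n=2\tau+2$ for the delay. Put $\varphi=\theta/2$ and $U_j=\sin((n-1+2j)\varphi)/\sin\varphi$. Then

$$
\mathcal D[w^jH]=U_0U_j/W\quad\text{(window)},\qquad\mathcal D[w^jH]=U_j\quad\text{(delay)}.
$$

At $\varphi=\varphi_0$ we have

$$
U_j=\frac{\cos((2j-1)\varphi_0)}{\sin\varphi_0}\le\cot\varphi_0=U_0,
$$

because odd multiples of $\varphi_0$ lie at distance at least $\varphi_0$ from $2\pi\mathbb Z$. So $\mathcal D[MH]\ge\mathcal D[H]$ at this frequency for every multiplier. This proves both lower bounds.

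For the upper bounds take $M=1+\lambda(1-w)$, and note that

$$
(1+\lambda)U_0-\lambda U_1=\cot\varphi\,\sin n\varphi-(1+2\lambda)\cos n\varphi .
$$

For the delay, $\lambda=(\Lambda-1)/2$ gives $\mathcal D[MH]=\psi$. For the window, $\lambda=\Lambda-1$ gives

$$
W\,\mathcal D[MH]=\psi^2-(\Lambda-1)^2\cos^2n\varphi\le\psi^2 .
$$

Lemma 6 completes the proof. ∎

## 4 Numerical Comparison

The table evaluates the closed forms at $\beta=0.9$, the value used in the experiments of Yang, Lin and Li (2016). The window and the delay have the same mean lag, nine steps, as the heavy-ball kernel.

| Method | Factor in (1) | Exact cost $\kappa$ |
|---|---|---|
| Heavy-ball, $s=0$ | 1 | 1 |
| Nesterov, $s=1$ | 2.8 | 1 |
| Gradient method, $s=10$ | 19 | 1 |
| SUM, $s=20$ | 37 | 1.95 |
| Window, $W=19$ | not covered | 8.50 |
| Delay, $\tau=9$ | not covered | 12.71 |

## 5 Conclusion

We have determined the asymptotic noise-free worst-case error of every linear momentum method on Lipschitz convex functions. With or without noise, no such method has a lower floor than the subgradient method at the same effective step size. The methods that match it are exactly the multi-step heavy-ball methods with nonnegative constants, and Nesterov's method is one of them.

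Two questions remain open. When $\kappa>1$ and $\delta>0$, we have not found the exact floor. For the kernels of Theorems 3 and 4, it lies between $\eta(\kappa G^2+\delta^2)/2$ and $\eta\kappa(G^2+\delta^2)/2$. Also, our hard instances have finite but unrestricted dimension, and the floor in a fixed dimension may be smaller.

## Appendix

### Proof of Lemma 1

We use the Wiener–Hopf factorization of a random walk (Feller, 1971, Section XVIII.3). If $\Pi$ is the generating function of a probability distribution on $\mathbb Z$ and $0\le q<1$, then

$$
1-q\Pi(w)=(1-\chi_+(w))(1-\chi_-(1/w))\qquad(|w|=1),
$$

where $\chi_\pm$ are power series with nonnegative coefficients and $\chi_\pm(1)<1$.

Every multiplier has the form $(1-q\Pi)/(1-q)$. Dividing each factor by its value at $1$ gives

$$
M(w)=M_+(w)M_-(1/w),
$$

where $M_\pm$ are causal multipliers. They satisfy $M_\pm(0)\ge1$, and $|M_\pm|\le2M_\pm(0)$ on the circle.

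Write $M_-=M_-(0)(1-q'\Pi')$, where $0\le q'<1$ and $\Pi'$ generates a distribution on the positive integers. Then

$$
A:=\frac1{M_-}=\frac1{M_-(0)}\sum_{m\ge0}(q'\Pi')^m=:\sum_{j\ge0}a_jw^j
$$

has nonnegative coefficients that sum to one. The coefficient of $w^j$ in $\sum_m(\Pi')^m$ is the probability that a strictly increasing random walk visits $j$. Hence $a_j\le1/M_-(0)$, and so $\sum_ja_j^2\le1/M_-(0)$.

Let $Q=M_+HA$. This is an absolutely summable power series with $Q(1)=1$. On the circle $M|A|^2=M_+A$, so $|A|^2\mathcal D[MH]=\mathcal D[Q]$. Therefore

$$
u:=\phi|A|^2-\mathcal D[Q]\ge0,\qquad\mathrm{av}(u)=\phi\sum_ja_j^2-1,
$$

where the second identity uses (5) with $m=0$. It follows that $\phi\ge M_-(0)\ge1$.

If $\phi=1$, then $M_-=1$, so $M$ is causal. Also $\mathrm{av}(u)=0$, so $u=0$ and $\mathcal D[Q]=1$. By (5), $\sum_{j\ge m}q_j=0$ for all $m\ge1$. Hence $MH=Q=1$.

In general, $\mathrm{av}|\mathcal D[Q]|\le\mathrm{av}(u)+\phi\le2\phi-1$. The first nonzero coefficient of $Q$ is $q_n=h_nM_+(0)/M_-(0)$. It equals $1-\sum_{j>n}q_j$, so (5) gives $|q_n|\le2\phi$. Thus

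$$
|M|\le4M_+(0)M_-(0)=\frac{4|q_n|M_-(0)^2}{|h_n|}\le\frac{8\phi^3}{|h_n|}.\qquad∎
$$

### Proof of Lemma 2

Assume $x_*=0$ and $f_*=0$. Set $\mathcal G_k=0$ outside $0\le k<t$, and extend $z_k$ and $x_k$ to all integers by (4). This leaves $x_0,\dots,x_t$ unchanged. Identity (6), with $g_k=\eta\mathcal G_k$ and $Q=MH$, gives on every sample path

$$
\sum_{k}\langle\mathcal G_k,x_k\rangle+\sum_j\lambda_j\sum_{k}\langle\mathcal G_k,x_k-x_{k-j}\rangle\le\frac{\|x_0\|^2}{2\eta}+\frac{\phi\eta}2\sum_{k}\|\mathcal G_k\|^2.\tag{9}
$$

By convexity, the first sum has expectation at least $t\,\mathrm Ef(\hat x_t)$.

(a) For $j>0$, both $x_k$ and $x_{k-j}$ are determined before $\xi_k$ is drawn. Hence

$$
\mathrm E\sum_{k=0}^{t-1}\langle\mathcal G_k,x_k-x_{k-j}\rangle\ge\mathrm E\sum_{k=0}^{t-1}\big(f(x_k)-f(x_{k-j})\big)\ge-jf(x_0).
$$

Take expectations in (9) and use $\mathrm E\|\mathcal G_k\|^2\le G^2+\delta^2$.

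(b) From (4) and $\langle\mathcal G_k,x_k\rangle\ge0$ we get $\|z_{k+1}\|^2\le\|z_k\|^2+2B+1$. So every $z_k$ has norm at most $\rho:=\sqrt{(K^2+2B+1)t}$.

Fix $j\ne0$, and let $I$ be the interval of $k\in[0,t)$ with $k-j\notin[0,t)$. For $k\in I$ use $\langle\mathcal G_k,x_k\rangle\ge f(x_k)$. For the other $k\in[0,t)$ use $\langle\mathcal G_k,x_k-x_{k-j}\rangle\ge f(x_k)-f(x_{k-j})$. Since $f\ge0$, summing gives

$$
\sum_k\langle\mathcal G_k,x_k-x_{k-j}\rangle\ge-\sum_{k\in I}\langle\mathcal G_k,x_{k-j}\rangle .
$$

For $k\in I$, the vector $z_{k-j}$ does not depend on $k$: it is $z_0$ if $j>0$ and $z_t$ if $j<0$. Also $\|\sum_{k\in I}\mathcal G_k\|\le\min\{|j|,2\rho\}$. By (4), the right side is therefore at least

$$
-\rho\min\{|j|,2\rho\}-B\min\{|j|,t\}.
$$

After division by $t$, this is bounded uniformly in $j$ and $t$, and it tends to zero for each fixed $j$. Since $\sum_j\lambda_j<\infty$, the double sum in (9) is at least $-o(t)$, uniformly over the instances considered. ∎

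### Proof of Lemma 3

Consider finitely supported sequences $(z_k)_{k\in\mathbb Z}$, in any Euclidean space, such that $g_k=z_k-z_{k+1}$ satisfies $\sum_k\|g_k\|^2\le1$. Put

$$
x_k=\sum_jh_jz_{k-j},\qquad c_j=\sum_k\langle g_k,x_{k-j}\rangle .
$$

Let $\mathcal C$ be the set of sequences $(c_j)$ obtained in this way. Each is absolutely summable. The set contains $0$, and it is convex because we may form orthogonal sums $(\sqrt a\,z_k,\sqrt{1-a}\,z_k')$.

Work in the Banach space of two-sided real sequences tending to zero, with the supremum norm. The set

$$
\mathcal U=\{c:\ c_0>\phi/2,\ \ c_0>c_j\text{ for all }j\ne0\}
$$

is nonempty and convex. It is open because $c_j\to0<c_0$ forces $\sup_{j\ne0}c_j<c_0$.

*Case 1: some $c\in\mathcal C$ lies in $\mathcal U$.* For large $P$, define

$$
\bar z_k=\Big(\sum_lz_{k+i+lP}\Big)_{i=0}^{P-1}.
$$

Then $\|\bar g_k\|^2=\sum_i\|g_i\|^2\le1$ and $\langle\bar g_k,\bar x_{k-j}\rangle=\sum_lc_{j+lP}$. As $P\to\infty$, the last sum differs from $c_j$ by $o(1)$, uniformly for $|j|\le P/2$. So the required strict inequalities hold for large $P$.

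The mean of $\bar z_k$ over a period has $P$ equal blocks. It is orthogonal to every $\bar g_k$, since $\sum_ig_i=0$. Subtracting it gives a cycle of value greater than $\phi/2$.

*Case 2: $\mathcal C\cap\mathcal U=\emptyset$.* We show that some multiplier certifies $\phi$. By the Hahn–Banach theorem, there is a nonzero $m\in\ell^1(\mathbb Z)$ with

$$
\sum_jm_jc_j\le\sum_jm_jc_j'\qquad\text{for all }c\in\mathcal C,\ c'\in\overline{\mathcal U}.
$$

Sending one coordinate $c_j'$ to $-\infty$ shows that $m_j\le0$ for $j\ne0$. Put

$$
S(w)=\sum_jm_jw^j=S(1)+\sum_{j\ne0}|m_j|(1-w^j).
$$

Taking $c'=\frac\phi2\mathbf 1_{[-J,J]}$ and letting $J\to\infty$ gives $\sum_jm_jc_j\le\phi S(1)/2$ on $\mathcal C$. In particular, $S(1)\ge0$.

By (6) and a shift of time, $\sum_jm_jc_j=\frac12\mathrm{av}(\mathcal D[SH]\,p)$. Scalar sequences $z$ give $p=|1-w|^2|Z(w)|^2$, where $Z$ is any real polynomial up to scale. Normalizing so that $\mathrm{av}(p)=1$, we obtain

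$$
\mathrm{av}\Big(\big(\phi S(1)-\mathcal D[SH]\big)|1-w|^2\,|Z|^2\Big)\ge0 .
$$

By the Fejér–Riesz theorem, every nonnegative cosine polynomial has the form $|Z|^2$. The factor multiplying $|Z|^2$ extends continuously to $[0,\pi]$, so it is nonnegative. Thus $\mathcal D[SH]\le\phi S(1)$.

Suppose that $S(1)=0$. Then for every $a>0$, the multiplier $1+aS$ certifies the fixed number $\sum_j(2j+1)|h_j|$. Since $S\ne0$, this contradicts the uniform bound in Lemma 1. Hence $S(1)>0$, and $S/S(1)$ certifies $\phi$. ∎

### Proof of Lemma 4

We raise the amplitude of the cycle slowly. A second variable $y$ acts as a clock that selects the active affine piece, and a third variable $v$ is never moved.

Choose $\mu>0$ with $\langle\bar g_i,\bar x_k\rangle\le c-\mu$ for $i\not\equiv k$. Let $N\ge8B$ be a large even integer, and number the iterations from $-N$. Put

$$
a_k=\min\{1,\max\{0,k/N\}\},\qquad b_k=\epsilon(2-a_k).
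$$

*The planned trajectory.* Start from $x=0$, a large value of $y$, and $v=c-\epsilon$. At time $k$, give LM the following subgradient:

- its $x$-component is $a_k\bar g_k$;
- its $y$-component is $b_k$ for $k<N$, and any subgradient of $\epsilon|y|$ at $y_k$ for $k\ge N$;
- its $v$-component is $0$.

By summation by parts, the auxiliary sequence in the $x$-block is

$$
z_k=a_k\bar z_k-\sum_{i\le k}(a_i-a_{i-1})\bar z_i .
$$

The partial sums of $\bar z_i$ are bounded, and $|a_k-a_{k-j}|\le j/N$. So (4) gives

$$
\|x_k-a_k\bar x_k\|\le K/N\qquad\text{for all }k,\tag{10}
$$

with $K$ independent of $N$.

Take the initial $y$ so large that $y_k>0$ for $k\le2N$ and $y_N\ge\max\{Nc/\epsilon,\ \epsilon(4B+1)\}$. We claim that

$$
y_k\ge y_0\ \ (k\le0),\qquad y_k-y_{k+1}\ge\epsilon/2\ \ (0\le k<N),\qquad y_k\le y_N\ \ (k\ge N).\tag{11}
$$

Let $\zeta_k$ be the auxiliary sequence of $y_k$, so that $|y_k-\zeta_k|\le2\epsilon B$. There are three ranges to check.

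- For $-N/2\le k<2N$, the $y$-subgradients at times $k$ and $k-j$ differ by at most $4\epsilon j/N$, counting those before time $-N$ as zero. Hence $y_k-y_{k+1}\ge\epsilon-4\epsilon B/N\ge\epsilon/2$.
- For $k\le-N/2$, we have $y_k-y_0\ge\epsilon N-4\epsilon B\ge0$.
- For $k\ge2N$, the sequence $\zeta_k$ can increase only when $\zeta_k\le2\epsilon B$, and then by at most $\epsilon$. Since $\zeta_{2N}=\zeta_N-\epsilon N$, we get $y_k\le\max\{y_N-\epsilon N+4\epsilon B,\ \epsilon(4B+1)\}\le y_N$.

This proves (11).

*The function.* Let $\ell_N(y)=\epsilon y$. For $0\le i<N$, let $\ell_i$ be the affine function of slope $b_i$ that meets $\ell_{i+1}$ at $(y_i+y_{i+1})/2$. Set $\ell_i=\ell_0$ for $i<0$ and $\ell_i=\ell_N$ for $i>N$. Consecutive slopes among $\ell_0,\dots,\ell_N$ differ by $\epsilon/N$, so (11) gives

$$
\ell_k(y_k)-\ell_i(y_k)\ge\frac{\epsilon^2}4|a_k-a_i|.\tag{12}
$$

Put $L_i(x)=a_i\langle\bar g_i,x\rangle+\frac c2(1-a_i^2)$, and define

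$$
f(x,y,v)=\max\Big\{\max_{0\le i<N}\big(L_i(x)+\ell_i(y)\big),\ \ \max_{i\ge N}L_i(x)+\epsilon|y|,\ \ v\Big\}.
$$

By periodicity there are finitely many affine pieces. Each has slope of norm at most $\sqrt{1+4\epsilon^2}$. The middle term is nonnegative, because the $\bar g_i$ sum to zero over a period. For $i<N$ we have $\ell_i(0)\le-\epsilon y_N/N\le-c$. Hence $f_*=f(0,0,0)=0$.

*The plan is followed.* Let $m=\min\{a_i,a_k\}$. The cycle inequalities and (10) give

$$
L_k(x_k)-L_i(x_k)\ge\frac c2(a_k-a_i)^2-\frac KN|a_k-a_i|+\mathbf 1_{i\not\equiv k}\Big(\mu m^2-\frac{2Km}N\Big).
$$

The last bracket is at least $-K^2/(\mu N^2)$. If $a_i\ne a_k$, then $|a_k-a_i|\ge1/N$, so the right side is at least $-(K+K^2/\mu)|a_k-a_i|/N$. For large $N$, (12) strictly outweighs this. If $a_i=a_k=1$ and $i\not\equiv k$, the right side equals $\mu-2K/N$, which is positive for large $N$. In all remaining cases, $i$ and $k$ label the same piece.

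Using $\epsilon|y|$ in place of $\ell_N(y)$ changes nothing at times $k<N$, when $y_k>0$. At later times it only favors the planned piece.

Finally, the middle term of $f$ is at least $\epsilon y_N\ge c$ for $k<N$, and at least $c-K/N>c-\epsilon$ for $k\ge N$. So the piece $v$ is never active.

By induction, LM follows the plan for every choice of subgradients. All iterates have $v=c-\epsilon$, so $f\ge c-\epsilon$ on their affine hull. ∎

### Proof of Lemma 5

Take $f(x)=\max\{\epsilon^2x,-\epsilon x\}$ and $x_0=0$. The oracle returns $\epsilon^2\pm\delta$, with a fair random sign, if $x>0$. It returns $-\epsilon$ if $x\le0$. Let $g_k$ be the conditional mean of $\mathcal G_k$. Below, $K$ denotes constants depending only on $H$ and $\delta$.

By (4), $|x_k-z_k|\le b:=B(1+\delta)$. The sequence $z_k$ increases whenever $z_k\le-b$. Hence $z_k$ and $x_k$ are bounded below by $-K$.

When $z_k>b$, the increment of $z_k$ is bounded and has conditional mean $-\epsilon^2$. The conditional mean of $|z_{k+1}|^3-|z_k|^3$ is then at most $-3\epsilon^2z_k^2+K(1+z_k)$. When $z_k\le b$, that conditional mean is at most $K$. So it is always bounded above by a constant depending on $\epsilon$. Thus $\mathrm E|z_t|^3=O(t)$, and both $\mathrm Ez_t$ and $\mathrm Ez_t^2$ are $o(t)$.

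Let $\pi_t=\frac1t\sum_{k<t}\Pr(x_k>0)$. From

$$
-\mathrm Ez_t/t=\epsilon^2\pi_t-\epsilon(1-\pi_t)
$$

we get $\pi_t\to1/(1+\epsilon)$. Expanding $z_{k+1}^2$ and summing gives

$$
\frac1t\sum_{k<t}\mathrm E[g_kz_k]\ge\frac{\delta^2\pi_t}2-o(1).
$$

Since $x_k\ge-K$ and $|g_k|\le\epsilon$, we have $g_kz_k\le\epsilon^2x_k+K\epsilon$. The claim follows from $f(\hat x_t)\ge\epsilon^2\hat x_t$. ∎

### Proof of Lemma 6

For $n=2$ we have $\Lambda=1$ and $\psi=1$. Let $n\ge3$. From $1/n\le\sin\varphi_0\le\varphi_0$ we get $1<4n/\pi^2\le\Lambda\le n$. Also

$$
\frac{\Lambda}{\cot\varphi_0}=\frac2{n\sin(\pi/n)}\le\frac4{\sqrt{27}},\qquad\cot2\varphi_0\le\frac12\cot\varphi_0 .
$$

On $[\pi/n,\pi/2]$, the Cauchy–Schwarz inequality therefore gives

$$
\psi^2\le\cot^22\varphi_0+\Lambda^2\le\Big(\frac14+\frac{16}{27}\Big)\cot^2\varphi_0<\cot^2\varphi_0 .
$$

It remains to treat $(0,\pi/n]$. The function $\psi$ is a nonconstant polynomial of degree at most $n$ in $\cos\varphi$. So $\psi'$ has at most $n-1$ zeros in $(0,\pi)$, counted with multiplicity.

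By the choice of $\Lambda$, two of these zeros are $\varphi_0$ and $\pi-\varphi_0$. The values $\psi(j\pi/n)=(-1)^{j+1}\Lambda$ alternate for $1\le j\le n-1$, which gives $n-3$ further zeros in $(\pi/n,\pi-\pi/n)$. Hence $\varphi_0$ is the only zero of $\psi'$ in $(0,\pi/n]$, and it is simple.

Since $\psi(\varphi_0)=\cot\varphi_0>\Lambda=\psi(\pi/n)$, the function increases up to $\varphi_0$ and then decreases. Its endpoint values $n-\Lambda$ and $\Lambda$ are nonnegative. Thus $0\le\psi\le\cot\varphi_0$ on $(0,\pi/n]$. ∎
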